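# Endpoint Koopman Dictionaries: Infinite SCI For $L^\infty$ Approximate Eigenfunctions And Exact Dictionary Sizes For Interval Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the residual method for Koopman operators extends from $L^1$ to $L^\infty$. Our main input class consists of the Lebesgue-nonsingular maps of $[-1,1]$ with Radon–Nikodým density at most $4$ and a fixed concave modulus of continuity $\alpha$, normalized by $\alpha(t)\ge 12t$ on $[0,2]$.

First, on any compact metric space with a finite measure of full support, continuous observables recover the $L^\infty$ lower norm of every continuous nonsingular map that preserves the measure or sends null sets to null sets.

Second, on the interval class, we consider computing an $\varepsilon$-approximate eigenfunction at a given approximate eigenvalue $z$, where $0<\varepsilon\le 1-|z|$. The data are point evaluations, and limits are taken in norm. The raw type-$G$ Solvability Complexity Index is $0$ on $L^p$ for $1\le p<\infty$. On $L^\infty$ it is $0$ if $\alpha$ is Lipschitz and $\infty$ otherwise. The lower bound already holds for homeomorphisms, and it covers adaptive randomized algorithms.

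Third, for non-Lipschitz $\alpha$, we find the least number of observables whose residuals detect the $L^\infty$ approximate point spectra of a whole class. It is $\operatorname{cof}(\mathcal N)$, the cofinality of the null ideal, for the homeomorphisms and for the finite-to-one maps. It is $2^{\aleph_0}$ for the countable-to-one maps. Whether these numbers agree is independent of ZFC.

**Keywords:** Solvability Complexity Index; Koopman operators; approximate eigenfunctions; dictionary learning; measure algebra; cardinal characteristics

## 1. Introduction

The Solvability Complexity Index (SCI) of a problem is the least number of successive limits needed to solve it by algorithms that each read finitely many data [Han11, BCH+15]. In the raw type-$G$ model the data may be processed arbitrarily, so a lower bound expresses a lack of information.

For a Koopman operator $\mathcal K_Fg=g\circ F$, verified spectral methods minimize the residual
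$$\|(\mathcal K_F-zI)g\|/\|g\|$$
over the span of a dictionary of observables [CT24, CMS24]. The dictionary may be prescribed or learned from data [CC26]. A minimizer with small residual is both an approximate eigenfunction and a certificate that $z$ lies in the pseudospectrum.

Sorg developed this method on $L^p$ for $1<p<\infty$ [Sor25] and on $L^1$ [Sor26a]. For $L^\infty$, the latter paper warns that nonseparability may hide approximate eigenfunctions from fixed trial spaces, and it asks for non-periodic or non-Borel approximate-spectrum constructions. It gives no map whose approximate eigenfunctions are hidden. In fact, by Theorem 3.1 below, continuous observables see the full approximate point spectrum of all its examples. Its problem of infinite SCI is a tagged union of problems built to have each finite height.

We show that the obstruction does occur and measure it. Write $\Omega_\alpha$ for the interval class described in the abstract, with $\alpha$ normalized. The results are as follows.

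(i) **Continuous dictionaries.** For a measure of full support and a continuous nonsingular map, continuous observables give the correct $L^\infty$ lower norm when $|z|\ge1$. They give it for all $z$ if the map preserves the measure or sends null sets to null sets (Theorem 3.1). Nonseparability alone is therefore not an obstruction.

(ii) **A jump from SCI $0$ to SCI $\infty$.** Let $0<\varepsilon\le1-|z|$. If $\alpha$ is Lipschitz, one finite algorithm finds an $L^\infty$ $\varepsilon$-approximate eigenfunction for each $F\in\Omega_\alpha$ with $z\in\sigma_{\rm ap}(\mathcal K_F)$. Otherwise no norm-convergent tower of any height does so (Corollary 4.6). In the non-Lipschitz case, every randomized dictionary-learning procedure fails on some homeomorphism in a strong sense. The point spectrum is the closed unit disc, but almost surely $\mathcal K_F$ is an isometry on the entire invariant algebra generated by the learned observables (Theorem 4.5).

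(iii) **Exact dictionary sizes.** Theorems 3.1, 5.5 and 6.4 give the following table, where $\mathfrak c=2^{\aleph_0}$.

| Modulus | Maps in $\Omega_\alpha$ | Observables needed for all these maps | Fewest maps that no one countable dictionary handles |
|---|---|---|---|
| Lipschitz | all | countably many | no such family |
| non-Lipschitz | homeomorphisms, or finite-to-one | $\operatorname{cof}(\mathcal N)$ | $\operatorname{add}(\mathcal N)$ |
| non-Lipschitz | countable-to-one, or all | $\mathfrak c$ | $\aleph_1$ |

(iv) **A non-Borel construction.** For non-Lipschitz $\alpha$ and $0<\varepsilon\le|z|(1-|z|)/4$, a continuous Cantor family in $\Omega_\alpha$ has $z$ as a common eigenvalue but admits no norm-Borel choice of $\varepsilon$-approximate eigenfunctions (Corollary 6.5).

The closest precedent for (iii) is the theorem of Cichoń, Kamburelis and Pawlikowski that the least size of an order-dense subset of the measure algebra is $\operatorname{cof}(\mathcal N)$ [CKP85]. The translation argument in Theorem 5.5 is the standard proof of one half of that theorem. Our upper bound uses Bartoszyński's slaloms [Bar84]. The additional difficulty is that an approximate eigenfunction must be nearly constant on the fibres of $F$ when $z\ne0$. This is what separates the last two rows of the table.

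Preserving earlier oracle answers, as we do in (ii), is the usual adversary method for SCI lower bounds [BCH+15, CMS24]. A direct argument is needed because non-Borel problems can have raw SCI $0$ [Sor26b]. Independence from ZFC was found for a different learning problem in [BHM+19].

Our lower bounds concern approximate eigenfunctions and residual methods. They do not classify the computation of the set $\sigma_{\rm ap}(\mathcal K_F)$ by other means.

## 2. Koopman Framework And Dictionaries

Throughout the paper:

- $(\mathcal X,d)$ is a nonempty compact metric space;
- $\omega$ is a finite Borel measure on $\mathcal X$ with full support.

A Borel map $F$ is *nonsingular* if $F_\#\omega\ll\omega$, and then $\rho_F:=dF_\#\omega/d\omega$. We write $\|g\|$ for the $L^\infty$ norm and $\|g\|_E$ for the essential supremum of $|g|$ on $E$. Directly from the definitions,
$$\|\mathcal K_Fg\|=\|g\|_{\{\rho_F>0\}}\le\|g\|.\tag{2.1}$$
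If $\rho_F$ is bounded, then $\mathcal K_F$ is bounded on every $L^p$. Spectra refer to $L^\infty$ unless stated otherwise.

### 2.1. Residuals And Dictionary Sizes

**Definition 2.1** (Dictionaries). A *dictionary* is a set $\mathcal D\subseteq L^\infty$ containing $\mathbf 1$. Put
$$\nu_F^{\mathcal D}(z):=\inf\{\|(\mathcal K_F-zI)g\|:\ g\in\operatorname{span}\mathcal D,\ \|g\|=1\}.$$
For $\mathcal D=L^\infty$ this is the lower norm $\nu_F(z)$, whose zero set is $\sigma_{\rm ap}(\mathcal K_F)$. We call $\mathcal D$ *exact* for $F$ if $\nu_F^{\mathcal D}=\nu_F$. It *detects* $F$ if the two functions have the same zeros.

The function $\nu_F^{\mathcal D}$ is $1$-Lipschitz, is at least $\nu_F$, and depends only on the closed span of $\mathcal D$. For countable $\mathcal D$ it is the limit of the finite-section residuals, evaluated without quadrature error. We write $\operatorname{span}_{\mathbb Q}\mathcal D$ for the span over $\mathbb Q+i\mathbb Q$.

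**Definition 2.2** (Two cardinals of an input class). For a class $\Omega$ of nonsingular maps, $\operatorname{dict}(\Omega)$ is the least infinite $\kappa$ such that one dictionary of size at most $\kappa$ detects every $F\in\Omega$. If $\operatorname{dict}(\Omega)>\aleph_0$, then $\operatorname{fail}(\Omega)$ is the least size of a subclass $\Omega'$ with $\operatorname{dict}(\Omega')>\aleph_0$.

Let $\mathcal N$ be the ideal of Lebesgue-null subsets of $\mathbb R$. Its cofinality $\operatorname{cof}(\mathcal N)$ is the least size of a family of null sets such that every null set lies in one of them. Its additivity $\operatorname{add}(\mathcal N)$ is the least number of null sets with non-null union. One has
$$\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cof}(\mathcal N)\le\mathfrak c.$$

### 2.2. Algorithms And Input Classes

A *general algorithm* on $\Omega$ assigns to each $F$ an output $\Gamma(F)$ and a finite query set $Q_\Gamma(F)\subseteq\mathcal X$. Any $F'\in\Omega$ agreeing with $F$ on $Q_\Gamma(F)$ must receive the same output and query set. Evaluations are exact and may be adaptive. A *tower of height $k$* is a family $\Gamma_{n_k,\dots,n_1}$ of general algorithms. Height $0$ means a single algorithm.

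**Definition 2.3** (Approximate-eigenfunction problem). The inputs of $\mathcal P_p(\Omega,z,\varepsilon)$ are the maps $F\in\Omega$ with $z\in\sigma_{\rm ap}(\mathcal K_F:L^p\to L^p)$. An output $g\in L^p$ is *valid* if
$$\|(\mathcal K_F-zI)g\|_p<\varepsilon\|g\|_p.$$
A tower solves the problem if, for each input, $\lim_{n_k}\cdots\lim_{n_1}\Gamma_{n_k,\dots,n_1}(F)$ exists in the $L^p$ norm and is valid. The least possible height is $\operatorname{SCI}_G$, with value $\infty$ if there is no such tower.

**Definition 2.4** (Interval classes). A *modulus* is a continuous, concave, nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. It is *normalized* if $\alpha(t)\ge12t$ on $[0,2]$. Every nonzero modulus has a normalized multiple. It is *Lipschitz* if $\alpha(t)/t$ is bounded. Otherwise concavity gives $\alpha(t)/t\to\infty$ as $t\downarrow0$.

On $[-1,1]$ with Lebesgue measure $\mu$, let $\Omega_\alpha$ consist of the nonsingular maps with
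$$|F(x)-F(x')|\le\alpha(|x-x'|),\qquad\rho_F\le4.$$
Its subclasses of increasing homeomorphisms, finite-to-one maps and countable-to-one maps are
$$\Omega_\alpha^{\rm hom}\subseteq\Omega_\alpha^{\rm fin}\subseteq\Omega_\alpha^{\rm ctbl}.$$

The fixed-modulus $L^1$ bounds of [Sor26a, Prop. 3.6] apply to all these classes.

## 3. Continuous Dictionaries And Height-Zero Upper Bounds

**Theorem 3.1** (When continuous observables suffice). *Let $F$ be continuous and nonsingular, and put $\nu_F^{\rm c}:=\nu_F^{C(\mathcal X)}$. Then $\nu_F^{\rm c}(z)=\nu_F(z)$ in each of the following cases:*

1. *$|z|\ge1$;*
2. *$F$ sends null sets to null sets;*
3. *$F$ is measure-preserving.*

*In particular, one countable dictionary is exact for all of $\Omega_\alpha$ when $\alpha$ is Lipschitz.*

*Proof.* Put $c:=\nu_F^{\rm c}(z)$. We must show $\nu_F(z)\ge c$, and may assume $c>0$. For a bounded Borel function $f$, define $Tf:=f\circ F-zf$ pointwise and let $N_0$ be the null set $\{|Tf|>\|Tf\|\}$.

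**(1):** By continuity in $z$, assume $|z|>1$. Then $T$ is invertible on $C(\mathcal X)$, with inverse of norm $1/c$. The functional $g\mapsto(T^{-1}g)(x)$ is represented by
$$m_x:=-\sum_{n\ge0}z^{-n-1}\delta_{F^n(x)}.$$
Thus $m_x$ has total variation at most $1/c$. Telescoping gives $f(x)=\int Tf\,dm_x$. By nonsingularity, almost every orbit avoids $N_0$. Hence $\|f\|\le\|Tf\|/c$.

**(2):** For $x\in\mathcal X$, the functional $Tg\mapsto g(x)$ on $T(C(\mathcal X))$ has norm at most $1/c$. By Hahn–Banach and the Riesz theorem, there is a complex measure $m_x$ of total variation at most $1/c$ with $F_\#m_x-zm_x=\delta_x$. Integrating a bounded Borel function $f_0$ against this identity gives
$$\sup|f_0|\le c^{-1}\sup|Tf_0|.$$

Choose Borel null sets $N_{k+1}\supseteq N_k\cup F(N_k)\cup F^{-1}(N_k)$. Their union $N$ satisfies $F^{-1}(N)=N$. For $f_0:=f\mathbf 1_{\mathcal X\setminus N}$ we therefore have $|Tf_0|\le\|Tf\|$ everywhere. Again $\|f\|\le\|Tf\|/c$.

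**(3):** The compact set $F(\mathcal X)$ has full measure, so $F$ is onto. If $F$ is injective, it is a measure-preserving homeomorphism and (2) applies.

Otherwise $\mathcal K_F$ is a non-surjective isometry of $C(\mathcal X)$. Its spectrum contains $0$. The boundary of that spectrum consists of approximate eigenvalues and so lies in the unit circle. The spectrum is thus the closed disc, and $\nu_F^{\rm c}$ vanishes on the circle. Consequently
$$c\le\bigl||z|-1\bigr|\le\nu_F(z),$$
where the second inequality holds because $\mathcal K_F$ is an isometry of $L^\infty$.

The last assertion follows from (2) and the separability of $C([-1,1])$. ∎

**Corollary 3.2** (Height zero). *Let $\Omega$ be a class of nonsingular maps with a common modulus $\alpha$, let $z\in\mathbb C$, and let $\varepsilon>0$. Then $\operatorname{SCI}_G(\mathcal P_p(\Omega,z,\varepsilon))=0$ if either*

- *$1\le p<\infty$ and every $\rho_F$ is bounded, or*
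- *$p=\infty$ and every $F\in\Omega$ falls under one of the cases of Theorem 3.1.*

*Proof.* Fix a dense sequence $(g_j)$ in $C(\mathcal X)$, with $g_j$ Lipschitz of constant $L_j$. Fix finite tagged Borel partitions of mesh at most $1/m$. Let $s_{j,m}$ equal $g_j(F(x))-zg_j(x)$ on the cell with tag $x$. It uses finitely many evaluations of $F$ and differs uniformly from $(\mathcal K_F-zI)g_j$ by at most
$$e_{j,m}:=L_j\bigl(\alpha(1/m)+|z|/m\bigr).$$
Search through the pairs $(j,m)$ until
$$\|s_{j,m}\|_p+e_{j,m}\|\mathbf 1\|_p<\varepsilon\|g_j\|_p,$$
and output $g_j$, which is then valid. Some $g_j$ is valid, by density if $p<\infty$ and by Theorem 3.1 if $p=\infty$. It passes the test for large $m$, so the search stops. ∎

## 4. Homeomorphisms: Invisible Eigenfunctions And Infinite SCI

**Lemma 4.1** (A disc of eigenvalues). *Let $F$ be a nonsingular homeomorphism such that $\rho_F$ vanishes on a set of positive measure. Then $\sigma_{\rm p}(\mathcal K_F)=\sigma_{\rm ap}(\mathcal K_F)=\overline{\mathbb D}$, the closed unit disc.*

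*Proof.* Let $E_0$ be a Borel version of $\{\rho_F=0\}$. The sets $F^{-n}(E_0)$, $n\ge1$, are null. Remove them from $E_0$ to obtain $E$. The sets $F^n(E)$, $n\ge0$, are then pairwise disjoint. For $|z|\le1$, the usual shift eigenvector
$$f_z:=\sum_{n\ge0}z^n\mathbf 1_{F^n(E)}$$
has norm $1$ and satisfies $f_z\circ F=\mathbf 1_{F^{-1}(E)}+zf_z=zf_z$ almost everywhere. Since $\mathcal K_F$ is a contraction, there is no other spectrum. ∎

For the constructions in this section, fix a normalized non-Lipschitz modulus $\alpha$.

**Definition 4.2** (A Cantor set and its homeomorphisms). For $n\ge1$ put $\eta_n:=2^{-n-1}$. Choose negative integer powers $\ell_n$ of $2$ with $\ell_1\le1/4$, $\ell_{n+1}\le\eta_n\ell_n$, and
$$\alpha(t)\ge2^{n+5}t\qquad(0\le t\le\ell_n).\tag{4.1}$$
Let $C_0:=J:=[1/2,3/4]$. Inductively, $C_{n-1}$ is a finite union of closed dyadic intervals of length $\ell_n$, called *$n$-cells*. To obtain $C_n$, delete from each $n$-cell $[u,u+\ell_n]$ its *$n$-gap*
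$$(v,v+\eta_n\ell_n),\qquad v:=u+\ell_n/2.$$
The compact set $C:=\bigcap_nC_n$ is nowhere dense, and $\mu(C)\ge\frac14(1-\sum_n\eta_n)=\frac18$. Define
$$\rho:=\mathbf 1_{[-1,0)}+c\,\mathbf 1_{[0,3/4]\setminus C}+2\cdot\mathbf 1_{(3/4,1]},\qquad c:=\frac1{2(3/4-\mu(C))}\in[2/3,1].$$
For an open set $U\subseteq\operatorname{int}J$, obtain $\rho_U$ by replacing $\rho$ by its mean on each component of $U$. These means are positive because $C$ is nowhere dense. Hence
$$h_U(y):=-1+\int_{-1}^y\rho_U\,d\mu$$
is an increasing homeomorphism of $[-1,1]$. Put $F_U:=h_U^{-1}$.

**Lemma 4.3** (Regularity and locality). *Let $U,V\subseteq\operatorname{int}J$ be open.*

1. *$F_U\in\Omega_\alpha^{\rm hom}$, $\rho_{F_U}=\rho_U\le2$, and $\{\rho_U=0\}=C\setminus U$.*
2. *$F_U(0)=0$, and $F_U(x)=(x+1)/2$ for $x\ge1/2$.*
3. *If $U\cap V=\varnothing$, then $h_{U\cup V}=h_U$ outside $V$.*

*Proof.* For (3), the function $\rho_{U\cup V}-\rho_U$ vanishes outside $V$ and has integral zero on each component of $V$. For (2), note that $h_U(0)=0$, $h_U(3/4)=1/2$, and $\rho_U=2$ on $(3/4,1]$. In (1), only the modulus needs proof.

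First take $U=\varnothing$. Given a nondegenerate interval $I\subseteq[-1,1]$, let $n\ge1$ be least with $|I|\ge4\ell_n$. Then $I$ contains at least $|I|/(2\ell_n)$ dyadic intervals of length $\ell_n$. Each is an $n$-cell or meets $C$ at most in its endpoints. Therefore
$$|h_\varnothing(I)|\ge\tfrac23\,\mu(I\setminus C)\ge t:=\eta_n|I|/3.$$
If $n=1$, then $|I|=12t\le\alpha(t)$. If $n\ge2$, then $t\le\ell_{n-1}$, and (4.1) gives $\alpha(t)\ge2^{n+4}t\ge|I|$. Thus $|I|\le\alpha(|h_\varnothing(I)|)$, so $F_\varnothing$ has modulus $\alpha$.

In general, $F_U$ equals $F_\varnothing$ outside $h_\varnothing(U)$ and is affine on each component $(a,b)$ of that set. Put
$$D(x,x'):=|F_U(x)-F_U(x')|-\alpha(|x-x'|).$$
The function $D(\cdot,x')$ is convex on each subinterval of $[a,b]$ lying to one side of $x'$, and $D(x',x')=0$. So for $x\in[a,b]$,
$$D(x,x')\le\max\{0,D(a,x'),D(b,x')\}.$$
Applying this in both variables reduces the inequality $D\le0$ to points outside $h_\varnothing(U)$, where it is known. ∎

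Let $\mathcal H:=\{F_U:\mu(U)<1/8\}$. By Lemmas 4.1 and 4.3, every map in $\mathcal H$ has Koopman point spectrum $\overline{\mathbb D}$.

**Definition 4.4** (Learned dictionaries). A *learned dictionary* consists of a probability space $(S,\mathbb P)$ and general algorithms
$$\Gamma_i^s:\mathcal H\to L^\infty\qquad(i\in\mathbb N,\ s\in S).$$
For fixed $i$ and $F$, we require the ordered list of queries, and the output regarded as an element of $L^1$, to be measurable in $s$. The deterministic case is that of a one-point space $S$.

Let $\mathcal A^s(F)$ be the closed unital subalgebra of $L^\infty$ generated by the functions $\Gamma_i^s(F)\circ F^j$, with $i\ge1$ and $j\ge0$, and their complex conjugates.

Thus $\mathcal A^s(F)$ includes all time delays, products and norm limits of the learned observables. Algorithms on a larger input class are covered by restriction to $\mathcal H$.

**Theorem 4.5** (Every learned dictionary misses the open disc). *Let $\alpha$ be normalized and non-Lipschitz. For every learned dictionary there is $F\in\mathcal H$ such that, almost surely,*
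$$\|\mathcal K_Fg\|=\|g\|\qquad\text{for all }g\in\mathcal A^s(F).$$
*In particular, these $g$ satisfy $\|(\mathcal K_F-zI)g\|\ge(1-|z|)\|g\|$, although every $z\in\overline{\mathbb D}$ is an eigenvalue.*

*Proof.* We build a small open set $U$ that meets every relevant level set while eventually avoiding the oracle answers.

**Step 1: level sets depend on finitely many queries.** Let $P$ be a polynomial over $\mathbb Q+i\mathbb Q$ in finitely many variables $w_{ij},\overline w_{ij}$. Substituting $\Gamma_i^s(F)\circ F^j$ for $w_{ij}$ gives a function $g_P(F,s)$. These functions are dense in $\mathcal A^s(F)$. Modulo null sets, put
$$E_P(F,s):=J\cap\{|g_P(F,s)|>1\}.$$
Let $Q_P(F,s)$ be the union of the query sets of the algorithms occurring in $P$. By Lemma 4.3(2), the maps $F^j|_J$ are the same for all $F\in\mathcal H$. Hence, for $F,F'\in\mathcal H$,
$$F'=F\text{ on }Q_P(F,s)\quad\Longrightarrow\quad E_P(F',s)=E_P(F,s).\tag{4.2}$$
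For a Borel set $W$, the number $\mu(E_P(F,s)\cap W)$ is lower semicontinuous in the outputs with respect to $L^1$ convergence. It is therefore measurable in $s$.

List the polynomials as $P_1,P_2,\dots$, with each occurring infinitely often.

**Step 2: construction of $U$.** Start with $U_1:=\varnothing$. Suppose $U_k\subseteq\operatorname{int}J$ is a finite union of open intervals with $\mu(U_k)\le\sum_{1\le j<k}2^{-j-4}$. Put
$$F_k:=F_{U_k},\qquad E_k(s):=E_{P_k}(F_k,s),\qquad R_k(s):=\bigcup_{j\le k}F_j\bigl(Q_{P_j}(F_j,s)\bigr).$$
Thus $R_k(s)$ is the finite set of answers given so far. Choose an integer $q\ge1$ with $\mathbb P(|R_k|>q)\le2^{-k}$, and set $M:=2^{k+2}q$.

For $N$ divisible by $4$ and $0\le r<M$, define
$$W_{N,r}:=\{x\in\operatorname{int}J:\ r/M<Nx-\lfloor Nx\rfloor<(r+1)/M\}.$$
For fixed $N$ these sets are disjoint, and each has measure $1/(4M)\le2^{-k-4}$. For every measurable $E\subseteq J$,
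$$\mu(E\cap W_{N,r})\longrightarrow\mu(E)/M\qquad(N\to\infty).$$
This case of Fejér's lemma is clear for intervals and follows in general by approximation. We can thus fix $N$ such that, with probability at least $1-2^{-k}$, the set $E_k(s)$ is null or meets every $W_{N,r}$ in positive measure.

A set of at most $q$ points meets at most $q$ of the sets $W_{N,r}$. By averaging, one of them, denoted $W_k$, satisfies
$$\mathbb P\bigl(|R_k|\le q\text{ and }R_k\cap W_k\ne\varnothing\bigr)\le q/M\le2^{-k}.$$
So with probability at least $1-3\cdot2^{-k}$,
$$R_k(s)\cap W_k=\varnothing,\quad\text{and}\quad\mu(E_k(s))=0\ \text{ or }\ \mu(E_k(s)\cap W_k)>0.\tag{4.3}$$
Put $V_k:=W_k\setminus\overline{U_k}$ and $U_{k+1}:=U_k\cup V_k$. Then $U_{k+1}$ contains all but finitely many points of $W_k$.

Finally let $U:=\bigcup_kV_k$ and $F:=F_U$. This map does not depend on $s$. It belongs to $\mathcal H$ because $\mu(U)\le1/16$.

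**Step 3: late answers are preserved.** By Borel–Cantelli, for almost every $s$ there is $k_0$ such that (4.3) holds for all $k\ge k_0$. Fix such an $s$ and let $k\ge k_0$.

If $x\in Q_{P_k}(F_k,s)$, then $y:=F_k(x)$ lies in $R_l(s)$ for every $l\ge k$. Hence $y\notin\bigcup_{l\ge k}V_l$. Lemma 4.3(3) gives $h_U(y)=h_{U_k}(y)=x$, that is, $F(x)=F_k(x)$. By (4.2), $E_{P_k}(F,s)=E_k(s)$.

Every polynomial occurs after stage $k_0$. It follows from (4.3) that every $E_P(F,s)$ is null or meets $U$ in positive measure.

**Step 4: the isometry.** Let $g=g_P(F,s)$ satisfy $\|\mathcal K_Fg\|\le1$. By (2.1), $|g|\le1$ almost everywhere outside $C\setminus U$, in particular on $U$ and outside $J$. Step 3 now shows that $E_P(F,s)$ is null, so $\|g\|\le1$.

Applying this to rational multiples of $P$ gives $\|g_P(F,s)\|\le\|\mathcal K_Fg_P(F,s)\|$ for every $P$. Density and (2.1) complete the proof. ∎

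**Corollary 4.6** (The SCI dichotomy). *Let $\alpha$ be any normalized modulus and let $0<\varepsilon\le1-|z|$. For $1\le p\le\infty$,*
$$\operatorname{SCI}_G\bigl(\mathcal P_p(\Omega_\alpha,z,\varepsilon)\bigr)=\begin{cases}\infty,&p=\infty\text{ and }\alpha\text{ is not Lipschitz},\\0,&\text{otherwise.}\end{cases}$$
*The lower bound also holds on $\Omega_\alpha^{\rm hom}$.*

*Proof.* The value $0$ comes from Corollary 3.2. In the remaining case every $F\in\mathcal H$ is an input. The countably many algorithms of a tower form a learned dictionary, and their iterated norm limit lies in $\mathcal A^s(F)$. For the map of Theorem 4.5, this algebra contains no valid output. ∎

The same proof shows that a randomized tower, measurable as in Definition 4.4, fails almost surely on some input. For a fixed dictionary, failure is also typical. The proof is a standard Baire-category argument with oscillating derivatives.

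**Proposition 4.7** (Generic invisibility). *Let $\alpha$ be normalized and non-Lipschitz, and let $\mathcal D$ be a countable dictionary. For a comeagre set of $F\in\Omega_\alpha^{\rm hom}$ in the uniform topology, $\sigma_{\rm p}(\mathcal K_F)=\overline{\mathbb D}$ and $\mathcal K_F$ is isometric on $\operatorname{span}\mathcal D$.*

*Proof.* Inversion identifies $\Omega_\alpha^{\rm hom}$ with the compact space $\mathcal G$ of increasing $4$-Lipschitz maps $h$ that fix $\pm1$ and satisfy
$$\alpha(|h(y)-h(y')|)\ge|y-y'|.\tag{4.4}$$
Here $\rho_F=h'$, and uniform convergence in $\mathcal G$ implies weak $L^2$ convergence of derivatives. For $0<\theta<1$, the map $h_\theta:=(1-\theta)h+\theta\,\mathrm{id}$ has $h_\theta'\ge\theta$. By concavity and normalization, it satisfies (4.4) with right side $(1+11\theta)|y-y'|$.

Thus $\{h:\int_Eh'>0\}$ is open and dense whenever $\mu(E)>0$. Apply this to the non-null sets $\{|g|>1\}$ with $g\in\operatorname{span}_{\mathbb Q}\mathcal D$. As in Step 4 above, $\mathcal K_F$ is generically isometric on $\operatorname{span}\mathcal D$.

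For $\delta>0$, the condition
$$\int h'(4-h')\,d\mu=8-\|h'\|_2^2<\delta$$
is open by weak lower semicontinuity of the norm. To see that it is dense, fix $h_\theta$ and $0<\tau<\min(\theta,\delta/8)$. Let $h^{(N)}$ be piecewise affine with slopes in $\{\tau,4\}$ and equal to $h_\theta$ at multiples of $1/N$. It meets the displayed condition and tends uniformly to $h_\theta$.

Choose $t_0>0$ with $\alpha(\tau t)\ge t$ for $t\le t_0$. Then $h^{(N)}$ satisfies (4.4) for $|y-y'|\le t_0$. For large $N$ it also does so for the other pairs, where $h_\theta$ has margin at least $11\theta t_0$. So $h^{(N)}\in\mathcal G$ for large $N$.

Generically, therefore, $h'\in\{0,4\}$ almost everywhere. Since $\int h'=2$, the set $\{h'=0\}$ has measure $3/2$, and Lemma 4.1 applies. ∎

## 5. Finite-To-One Maps: The Cofinality Of The Null Ideal

We return to a general $(\mathcal X,\omega)$ and work in its measure algebra, the Borel sets modulo null sets. For a nonsingular Borel map $F$, define
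$$F_*A:=\Bigl\{\frac{dF_\#(\omega|_A)}{d\omega}>0\Bigr\},\qquad A^F:=A\cup F^{-1}(A)\cup F_*A.$$
Modulo null sets, $F_*A$ is the smallest set that contains $F(x)$ for almost every $x\in A$.

**Lemma 5.1** (Small sets stay small). *If $F$ is nonsingular and finite-to-one, then $\omega(A^F)\to0$ as $\omega(A)\to0$.*

*Proof.* For $F^{-1}(A)$ this is absolute continuity. Suppose it fails for $F_*A$. Then there are Borel sets $A_k$ with $\sum_k\omega(A_k)<\infty$ and $\inf_k\omega(F_*A_k)>0$.

After removing the null set $\limsup_kA_k$, we may assume that every point belongs to finitely many $A_k$. Since fibres are finite, every point belongs to finitely many images $F(A_k)$. These images are analytic and hence measurable. Therefore $\omega(F_*A_k)\le\omega(F(A_k))\to0$, a contradiction. ∎

A Boolean subalgebra $\mathcal B$ of the measure algebra *encloses* a set $E$ if, for every $\delta>0$, some $B\in\mathcal B$ satisfies $E\subseteq B$ and $\omega(B\setminus E)<\delta$. Write $\mathcal D_{\mathcal B}:=\{\mathbf 1_B:B\in\mathcal B\}$.

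The next lemma turns approximation in measure into a uniform residual bound. It uses a slowly varying cutoff of the kind familiar from Rokhlin-tower arguments.

**Lemma 5.2** (Cutoff lemma). *Let $F$ be nonsingular and finite-to-one. Let $f=\sum_{i=1}^mc_i\mathbf 1_{E_i}$ have norm $1$, where the $E_i$ partition $\mathcal X$. Suppose that $\mathcal B$ encloses each $E_i$ and each $B^F$ with $B\in\mathcal B$. Then*
$$\nu_F^{\mathcal D_{\mathcal B}}(z)\le\|(\mathcal K_F-zI)f\|\qquad(z\in\mathbb C).$$

*Proof.* Fix $N\ge1$ and put $\delta_N:=\omega(\{|f|=1\})>0$. By Lemma 5.1, choose $\delta_{N-1},\dots,\delta_1>0$ such that $\omega(A)<\delta_j$ implies $\omega(A^F)<\delta_{j+1}$.

Choose $B_i\in\mathcal B$ containing $E_i$, with $\sum_i\omega(B_i\setminus E_i)<\delta_1$. The overlap
$$A_1:=\bigcup_{i\ne i'}(B_i\cap B_{i'})\in\mathcal B$$
has measure less than $\delta_1$. Outside it, $\mathbf 1_{E_i}=\mathbf 1_{B_i}$ for all $i$. For $1\le j<N$, successively choose $A_{j+1}\in\mathcal B$ with $A_{j+1}\supseteq A_j^F$ and $\omega(A_{j+1})<\delta_{j+1}$. Set
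$$\chi:=1-\frac1N\sum_{j=1}^N\mathbf 1_{A_j},\qquad g:=\chi f.$$
Since $\chi=0$ on $A_1$, we have $g=\chi\sum_ic_i\mathbf 1_{B_i}\in\operatorname{span}\mathcal D_{\mathcal B}$. Since $\chi=1$ outside $A_N$ and $\omega(A_N)<\delta_N$, we have $\|g\|=1$.

For almost every $x$ and every $j<N$,
$$x\in A_j\Rightarrow F(x)\in A_{j+1},\qquad F(x)\in A_j\Rightarrow x\in A_{j+1}.$$
Hence $\|\chi\circ F-\chi\|\le1/N$. The identity
$$(\mathcal K_F-zI)g=\chi\,(\mathcal K_F-zI)f+(\chi\circ F-\chi)\,(f\circ F)$$
shows that the residual of $g$ exceeds that of $f$ by at most $1/N$. Let $N\to\infty$. ∎

Fix a countable subalgebra $\mathcal B_0$ that is dense for the metric $\omega(A\triangle B)$. A *slalom* is a sequence of sets $\Sigma(n)\subseteq\mathcal B_0$ with $|\Sigma(n)|\le2^n$. It *captures* $e\in\mathcal B_0^{\mathbb N}$ if $e(n)\in\Sigma(n)$ for all large $n$.

**Proposition 5.3** (Slalom theorem [Bar84]; see [BJ95, Sec. 2.3], [Bla10, Sec. 5]). *There is a family of at most $\operatorname{cof}(\mathcal N)$ slaloms such that every sequence is captured by one of them. Any family of fewer than $\operatorname{add}(\mathcal N)$ sequences is captured by a single slalom.*

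**Theorem 5.4** (Exact dictionaries for finite-to-one maps). *On every $(\mathcal X,\omega)$ as in Section 2:*

1. *one dictionary of size at most $\operatorname{cof}(\mathcal N)$ is exact for all finite-to-one nonsingular Borel maps;*
2. *any family of fewer than $\operatorname{add}(\mathcal N)$ such maps has a common exact countable dictionary.*

*Proof.* For a slalom $\Sigma$, put
$$H_k:=\bigcup_{n\ge k}\ \bigcup\{B\in\Sigma(n):\omega(B)\le4^{-n}\}.$$
Then $\omega(H_k)\le2^{1-k}$. Let $\mathcal B_\Sigma$ be the countable algebra generated by $\mathcal B_0$ and the $H_k$.

Given a measurable set $E$, choose $B_n\in\mathcal B_0$ with $\omega(E\triangle B_n)\le4^{-n}/2$, and put $e_E(n):=B_n\triangle B_{n+1}$. Then $\omega(e_E(n))\le4^{-n}$. Since $\mathbf 1_{B_n}\to\mathbf 1_E$ almost everywhere,
$$E\triangle B_k\subseteq\bigcup_{n\ge k}e_E(n).$$
If $\Sigma$ captures $e_E$, it follows that $E\subseteq B_k\cup H_k\subseteq E\cup H_k$ for large $k$. So $\mathcal B_\Sigma$ encloses $E$.

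**(1):** Let $\mathcal B$ be generated by the algebras $\mathcal B_\Sigma$, with $\Sigma$ in the family from Proposition 5.3. It has size at most $\operatorname{cof}(\mathcal N)$ and encloses every measurable set. Simple functions are dense in $L^\infty$, so $\mathcal D_{\mathcal B}$ is exact by Lemma 5.2.

**(2):** For each map $F$ in the family and each $z\in\mathbb Q+i\mathbb Q$, choose a sequence of simple unit vectors with residuals tending to $\nu_F(z)$. Altogether these functions have fewer than $\operatorname{add}(\mathcal N)$ level sets. By Proposition 5.3, one countable algebra $\mathcal B_1$ encloses all of them.

Given a countable algebra $\mathcal B_k$, there are fewer than $\operatorname{add}(\mathcal N)$ sets $B^F$ with $B\in\mathcal B_k$ and $F$ in the family. Choose a countable algebra $\mathcal B_{k+1}\supseteq\mathcal B_k$ enclosing them. Lemma 5.2 applies to $\mathcal B:=\bigcup_{k\ge1}\mathcal B_k$. It gives $\nu_F^{\mathcal D_{\mathcal B}}=\nu_F$ on $\mathbb Q+i\mathbb Q$, and hence everywhere. ∎

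**Theorem 5.5** (Sharpness on the interval). *Let $\alpha$ be normalized and non-Lipschitz, and let $\Omega_\alpha^{\rm hom}\subseteq\Omega\subseteq\Omega_\alpha^{\rm fin}$. Then*
$$\operatorname{dict}(\Omega)=\operatorname{cof}(\mathcal N),\qquad\operatorname{fail}(\Omega)=\operatorname{add}(\mathcal N).$$

*Proof.* Theorem 5.4 gives one inequality in each case. For the others, we associate maps with null sets and null sets with observables.

For $Z\in\mathcal N$, choose an open $U\subseteq\operatorname{int}J$ that contains $(Z+\mathbb Q)\cap\operatorname{int}J$ and has $\mu(U)<1/8$. Put $F^Z:=F_U\in\mathcal H$.

For $g\in L^\infty$ with $\|g\|>1$, let $D_g$ be the set of Lebesgue density points of $\{|g|>1\}$ in $\mathbb R$. It has positive measure. By the density theorem,
$$Z_g:=\mathbb R\setminus(D_g+\mathbb Q)$$
is null.

Suppose $\mathcal D$ detects $F^Z$. Since $0\in\sigma_{\rm ap}(\mathcal K_{F^Z})$, some $g\in\operatorname{span}_{\mathbb Q}\mathcal D$ satisfies
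$$\|\mathcal K_{F^Z}g\|<1<\|g\|.$$
By (2.1), $\{|g|>1\}$ lies in the closed set $C\setminus U\subseteq J$ up to a null set. Hence $D_g\subseteq(\operatorname{int}J)\setminus U$. Thus $D_g$ avoids $Z+\mathbb Q$, which means
$$Z\subseteq Z_g.\tag{5.1}$$

If $\mathcal D$ detects every $F^Z$, then by (5.1) the sets $Z_g$ with $g\in\operatorname{span}_{\mathbb Q}\mathcal D$ are cofinal in $\mathcal N$. Hence $|\mathcal D|\ge\operatorname{cof}(\mathcal N)$.

Finally, take $\operatorname{add}(\mathcal N)$ null sets with non-null union. If a countable dictionary detected all the associated maps, (5.1) would cover that union by countably many null sets. Hence $\operatorname{fail}(\Omega)\le\operatorname{add}(\mathcal N)$. ∎

## 6. Countable-To-One Maps: Continuum Many Observables

Lemma 5.1 can fail when fibres are countably infinite. We now use this to construct maps no two of which share a good approximate eigenfunction. Fix a normalized non-Lipschitz $\alpha$ and keep the notation of Definition 4.2.

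**Definition 6.1** (Folded maps). Let $Y_n$ be the union of the $n$-gaps. For $a\in2^{\mathbb N}$ define $\psi_a:[0,1]\to[0,1]$ as follows. If $a_n=1$, divide each $n$-gap $(v,v+\eta_n\ell_n)$, with cell $[u,u+\ell_n]$, into thirds. Let $\psi_a$ be affine on each third, with values
$$v,\qquad u,\qquad u+\ell_n,\qquad v+\eta_n\ell_n$$
at the four division points. Everywhere else let $\psi_a$ be the identity. Put
$$G_a(x):=\begin{cases}\psi_a(-x),&-1\le x\le0,\\F_\varnothing(x),&0\le x\le1.\end{cases}$$

As in the calibration families of [Sor26a, Sec. 6], each value $G_a(x)$ depends on at most one bit of $a$.

**Lemma 6.2** (Regularity of the folded family). *Each $G_a$ belongs to $\Omega_\alpha^{\rm ctbl}$ and has $\sigma_{\rm p}(\mathcal K_{G_a})=\overline{\mathbb D}$. The map $a\mapsto G_a$ is continuous for the uniform topology.*

*Proof.* Write $\psi_a=\mathrm{id}+\sum_na_n\varphi_n$, where $\varphi_n$ vanishes outside $Y_n$. We have $|\varphi_n|\le\ell_n$, which gives continuity in $a$. Also $\varphi_n$ has Lipschitz constant at most $3/\eta_n+1\le2^{n+3}$. With $t=|x-x'|$, (4.1) gives
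$$|\varphi_n(x)-\varphi_n(x')|\le\min(2^{n+3}t,\,2\ell_n)\le\alpha(t)/4.$$
The sets $Y_n$ are disjoint, so at most two indices contribute. Hence
$$|\psi_a(x)-\psi_a(x')|\le t+\alpha(t)/2\le\alpha(t).$$
Since $G_a\ge0$ and $G_a(0)=0$, points $x<0<x'$ satisfy
$$|G_a(x)-G_a(x')|\le\max\{\alpha(|x|),\alpha(x')\}\le\alpha(x'-x).$$
So $G_a$ has modulus $\alpha$.

The three branches on a folded $n$-gap push Lebesgue measure into its cell with densities at most $2\eta_n/3$, $\eta_n/3$ and $4\eta_n/3$. The outer branches have disjoint images, so level $n$ contributes at most $2\eta_n$. The identity part of $\psi_a$ contributes at most $1$, and $F_\varnothing$ at most $2$. Thus $G_a$ is nonsingular and
$$\rho_{G_a}\le3+2\sum_n\eta_n=4.$$
Its domain is a countable union of sets on which it is injective, so its fibres are countable.

For $0<|z|\le1$, take the eigenfunction $f_z$ of $F_\varnothing$ from Lemma 4.1, which is supported in $[0,1]$. Redefine it on $[-1,0)$ as $z^{-1}f_z\circ G_a$. Because $G_a$ takes values in $[0,1]$, the result is an eigenfunction of $\mathcal K_{G_a}$ for $z$. For $z=0$ use $\mathbf 1_{[-1,0)}$. ∎

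**Lemma 6.3** (No shared approximate eigenfunctions). *For $0<|z|<1$, the open sets*
$$O_a(z):=\Bigl\{g\in L^\infty:\ \|(\mathcal K_{G_a}-zI)g\|<\tfrac14|z|(1-|z|)\,\|g\|\Bigr\},\qquad a\in2^{\mathbb N},$$
*are nonempty and pairwise disjoint.*

*Proof.* They are nonempty by Lemma 6.2. Let $a\ne b$, say $a_n=1$ and $b_n=0$. Suppose that $\|g\|=1$ and that $g$ has residual at most $\varepsilon$ for both $G_a$ and $G_b$. Put
$$M:=\|g\|_{[0,1]},\qquad m:=\|g\|_{[0,1]\setminus C}.$$
Since $G_a$ takes values in $[0,1]$,
$$|z|\le M+\varepsilon.\tag{6.1}$$
On $[0,1]$ we have $G_a=F_\varnothing$, and $\|g\circ F_\varnothing\|_{[0,1]}=m$. Hence
$$m\le|z|M+\varepsilon.\tag{6.2}$$

For almost every $x\in Y_n$, the two residual inequalities at $-x$ read
$$|g(\psi_a(x))-zg(-x)|\le\varepsilon,\qquad|g(x)-zg(-x)|\le\varepsilon.$$
As $Y_n\subseteq[0,1]\setminus C$, they give $|g\circ\psi_a|\le m+2\varepsilon$ almost everywhere on $Y_n$. The middle third of each $n$-gap is mapped affinely onto its cell, and the cells cover $C$. Therefore
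$$M\le m+2\varepsilon.\tag{6.3}$$
By (6.2) and (6.3), $(1-|z|)M\le3\varepsilon$. With (6.1) this yields $|z|(1-|z|)\le4\varepsilon$. Taking $\varepsilon$ to be the larger of the two residuals shows that $g\notin O_a(z)\cap O_b(z)$. ∎

**Theorem 6.4** (Continuum many observables are necessary). *Let $\alpha$ be normalized and non-Lipschitz. Let $\kappa$ be infinite and let $\mathcal D$ be a dictionary of size at most $\kappa$. For all but at most $\kappa$ parameters $a$,*
$$\nu_{G_a}^{\mathcal D}(z)\ge\tfrac14|z|(1-|z|)\qquad\text{for all }z\in\overline{\mathbb D}.$$
*Consequently, if $\Omega_\alpha^{\rm ctbl}\subseteq\Omega\subseteq\Omega_\alpha$, then $\operatorname{dict}(\Omega)=\mathfrak c$ and $\operatorname{fail}(\Omega)=\aleph_1$.*

*Proof.* The span of $\mathcal D$ has a dense subset of size at most $\kappa$. For each $z\in\mathbb Q+i\mathbb Q$ with $0<|z|<1$, it therefore meets at most $\kappa$ of the disjoint open sets $O_a(z)$. Outside a set of at most $\kappa$ parameters, the inequality holds for all these $z$. By continuity it holds on $\overline{\mathbb D}$.

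Thus $\mathcal D$ detects at most $\kappa$ of the maps $G_a$. This gives $\operatorname{dict}(\Omega)\ge\mathfrak c$ and $\operatorname{fail}(\Omega)\le\aleph_1$. Conversely, $L^\infty$ itself has size $\mathfrak c$. Countably many maps always have a countable exact dictionary, obtained by collecting minimizing sequences at all $z\in\mathbb Q+i\mathbb Q$. ∎

**Corollary 6.5** (No Borel choice of approximate eigenfunctions). *Let $\alpha$ be normalized and non-Lipschitz, and let $0<\varepsilon\le|z|(1-|z|)/4$. No choice of valid outputs for $\mathcal P_\infty(\Omega_\alpha,z,\varepsilon)$ is Borel from the uniform topology to the norm topology, even on $\{G_a:a\in2^{\mathbb N}\}$.*

*Proof.* Let $g_a$ be the output for $G_a$, so $g_a\in O_a(z)$. By Lemma 6.3, every set $B\subseteq2^{\mathbb N}$ is the preimage under $a\mapsto g_a$ of the open set $\bigcup_{b\in B}O_b(z)$. Take $B$ non-Borel and use the continuity of $a\mapsto G_a$. ∎

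**Corollary 6.6** (Independence). *Assume that ZFC is consistent. For normalized non-Lipschitz $\alpha$, each of the statements*
$$\operatorname{dict}(\Omega_\alpha^{\rm hom})=\aleph_1,\qquad\operatorname{dict}(\Omega_\alpha^{\rm hom})=\operatorname{dict}(\Omega_\alpha)$$
*is independent of ZFC, even together with the negation of the continuum hypothesis.*

*Proof.* By Theorems 5.5 and 6.4, they are equivalent to $\operatorname{cof}(\mathcal N)=\aleph_1$ and $\operatorname{cof}(\mathcal N)=\mathfrak c$, respectively. In the Sacks model, $\operatorname{cof}(\mathcal N)=\aleph_1<\mathfrak c$. Under Martin's axiom with $\mathfrak c>\aleph_1$, one has $\operatorname{cof}(\mathcal N)=\mathfrak c$. See [Bla10, Secs. 7 and 11]. ∎

## 7. Outlook And Further Directions

On the interval classes, countable dictionaries extend from $L^1$ to $L^\infty$ exactly when the modulus is Lipschitz. Beyond that threshold, learning the dictionary from point evaluations does not repair the method. The number of observables required then depends on the fibres of the map. The loss in Theorem 4.5 is the largest possible, since continuous observables are always correct outside the open unit disc.

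Three questions are not settled here.

First, Theorems 3.1 and 5.4 hold on general compact metric spaces, whereas our lower bounds are proved on the interval. It would be useful to know for which metric measure spaces the threshold remains Lipschitz continuity.

Second, the infinite SCI in Corollary 4.6 uses convergence in the $L^\infty$ norm. Towers converging only in measure or weak-$*$ need a separate classification.

Third, Corollary 6.5 supplies a non-Borel construction for approximate eigenfunctions. It does not address the question in [Sor26a] for the spectral set itself.
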